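# When Is a Shallower Cut Better? Comparing Cut Layers in Split Federated Learning with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) synchronizes the layers above a cut in every round and the remaining layers only periodically. The convergence bound of AdaptSFL grows with the depth of the cut, which suggests that a shallower cut is both faster and more accurate. We determine how far this conclusion holds on a single smooth convex problem. For speed, it holds up to a constant. With exact gradients and a common minimizer, a shallower cut needs at most 12 times as many aggregations to halve the distance to the optimum, compared at adjacent scales. On quadratic losses, it reduces the spectral gap by at most a factor of 1.2984…, and this constant is sharp. For accuracy, the conclusion fails. With exact gradients, a nondegenerate minimizer and vanishing learning rate, we characterize all possible curves of error floor versus cut layer. Over $L$ layers, the total decrease of such a curve can reach $(\ln L)/(2\pi)+O(1)$ times the worst-case floor, and no more. Finally, for every small target $\varepsilon$ and every prescribed set of cuts, we construct a stochastic convex problem satisfying the assumptions of AdaptSFL. To bring the time-averaged squared gradient norm below $\varepsilon$ at a constant learning rate, the prescribed cuts need one aggregation, while every other proper cut needs $\Omega(\varepsilon^{-3/2})$.

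## I. Introduction

Edge devices hold much of the data on which modern models could be trained, but they often cannot train those models alone. Federated learning (FL) [2] keeps data local at the price of running the whole model on each device. Split federated learning (SFL) [3] moves the layers above a cut to an edge server. Its performance then depends on two decisions: model splitting (MS), which places the cut, and client-side model aggregation (MA), which sets how often the remaining layers are averaged.

Lin *et al.* [1] optimize both decisions in AdaptSFL. Because server-side layers can be synchronized in every round at no communication cost, their convergence bound charges drift only to the client-side layers. They infer that a shallower cut converges faster and to a higher accuracy, and they select the cut by trading this bound against latency.

However, two upper bounds can be ordered while the quantities they bound are not. A system designer has one learning problem and needs to know how two cuts compare on that problem. The experimental evidence is mixed: shallower cuts perform better in [1], whereas deeper cuts perform better for the SFL variants of Han *et al.* [4], who leave a theory of the cut layer to future work.

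This paper asks how far the ordering in [1] can be strengthened to a statement about individual problems. Our contributions are the following.

- We show that a shallower cut is never much slower. For smooth convex losses with a common minimizer and exact gradients, halving times at adjacent scales compare within a factor of 12 (Theorem 1). For convex quadratics, the largest possible loss in spectral gap is exactly $\kappa=1.2984\ldots$ (Theorem 2).
- We characterize the possible error floors of all cuts jointly, for convex losses with a nondegenerate minimizer, exact gradients and vanishing learning rate (Theorem 3). We then find the largest total violation of monotonicity, including its leading constant (Theorem 4).
- We construct convex problems under the assumptions of [1] on which arbitrarily prescribed cuts meet the accuracy constraint of [1] with one aggregation. Every other fixed proper cut needs $\Omega(\varepsilon^{-3/2})$ aggregations, for every constant learning rate allowed in [1] and every adaptive MA schedule (Theorem 5). The upper bound of [1] rules out a larger order in $\varepsilon$.

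Section II reviews earlier work, and Section III sets up the framework. Sections IV and V treat convergence speed and converged accuracy. Section VI gives the lower bound for MS and MA, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

Existing convergence analyses of SFL describe MS through upper bounds. Lin *et al.* [5] extend the bound of [1] to several tiers. Zhao *et al.* [6] allow client-specific cuts that change during training, and their bound also favors shallow cuts. Dachille *et al.* [7] show that the cut is immaterial when both sides are aggregated equally often. The work [8] studies how cuts affect generalization, and notes that bounds may vary across cuts even when the trained models coincide.

For FL, Woodworth *et al.* [9], Glasgow *et al.* [10] and Patel *et al.* [11] prove worst-case lower bounds on client drift. We borrow their device of using separate coordinates to constrain the learning rate. Charles and Konečný [12] describe local updates on quadratics by matrix polynomials. Mangold *et al.* [13] and Lim *et al.* [14] compute the first-order bias of FedAvg, and expansion (7) below is its analogue for a split model. None of these works compares synchronization patterns across layers.

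Several other tools have known sources. The penalized loss in Lemma 1 resembles the objective of Hanzely and Richtárik [15]. The scalar inequality defining $\kappa$ was used by Ali *et al.* [16] to compare gradient flow with ridge regression. The monotonicity of compressed resolvents is a case of Davis's inequality [17]. The logarithm in Theorem 4 comes from triangular truncation [18], for which we follow the circulant argument of Mathias [19].

To our knowledge, the comparisons in Theorems 1 and 2, the characterization in Theorems 3 and 4, and the separation in Theorem 5 are new.

## III. The SFL Framework

### A. System Model

There are $N$ edge devices and a model $w$ with $L$ layers. The global loss is $f=\frac1N\sum_{i=1}^N f_i$, where $f_i(w)=\mathbb E F_i(w;\xi_i)$. Stochastic gradients are unbiased, and samples are independent across devices and rounds. We write $\nabla_j$ for the gradient with respect to layer $j$, and $\vartheta=f(w^0)-\min f$.

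With cut $l$, every device takes one stochastic gradient step per round, after which layers $l+1,\dots,L$ are averaged. At an aggregation, which occurs every $I$ rounds unless stated otherwise, all layers are averaged. This is AdaptSFL with deepest client cut $L_c=l$, since that method updates its non-common server layers separately for each device.

The cuts $1,\dots,L-1$ are called *proper*. Cut $0$ is centralized mini-batch SGD, and cut $L$ is FedAvg. Throughout, the learning rate is a constant $0<\gamma\le1/\beta$.

**Assumption 1** (*Smoothness*). Each $\nabla f_i$ is $\beta$-Lipschitz.

**Assumption 2** (*Layer-wise moments*). For all $i$, $j$ and $w$,
$$\mathbb E\|\nabla_jF_i(w;\xi_i)-\nabla_jf_i(w)\|^2\le\sigma_j^2,\qquad \mathbb E\|\nabla_jF_i(w;\xi_i)\|^2\le G_j^2 .$$

Let $w^t$ be the average model after round $t$. Under both assumptions, Theorem 1 of [1] states that
$$\frac1R\sum_{t=0}^{R-1}\mathbb E\|\nabla f(w^t)\|^2\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma}{N}\sum_{j=1}^L\sigma_j^2+\mathbb 1_{\{I>1\}}\,4\beta^2\gamma^2I^2\sum_{j=1}^{l}G_j^2. \tag{1}$$
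Assumption 1 is in force everywhere below. Assumption 2 is used only where it is mentioned.

### B. Split Training and Aggregation as Projections

Collect the device models in a tuple $W=(w_{(1)},\dots,w_{(N)})$, with inner product $\frac1N\sum_i\langle w_{(i)},w'_{(i)}\rangle$. Let $V_l$ be the subspace of tuples that agree in layers $l+1,\dots,L$. Then
$$V_0\subset V_1\subset\dots\subset V_L .$$
The orthogonal projection $P_l$ onto $V_l$ averages these layers. We identify $V_0$ isometrically with the model space.

The function $\mathcal F(W)=\frac1N\sum_if_i(w_{(i)})$ is $\beta$-smooth, with gradient $(\nabla f_i(w_{(i)}))_i$. With exact gradients, one aggregation period maps $w$ to $T_lw$, where
$$W_0=w,\qquad W_{t+1}=W_t-\gamma P_l\nabla\mathcal F(W_t),\qquad T_lw=P_0W_I. \tag{2}$$
Thus all cuts run gradient descent on the same function, restricted to nested subspaces.

## IV. Impact of MS on Convergence Speed

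In this section, two cuts $k<l$ are compared on the same problem with the same $\gamma$ and $I$.

First suppose that the $f_i$ are convex and have a common minimizer. Normalize $\min f_i=0$, and let $\operatorname{dist}(w)$ be the distance from $w$ to the minimizers of $f$. Define
$$J_l(w)=\inf\big\{\|Z-w\|^2+2\gamma I\,\mathcal F(Z):\ Z\in V_l,\ P_0Z=w\big\}.$$
This function is convex and vanishes at the minimizers. Moreover, $J_k\ge J_l$ because $V_k\subset V_l$. It controls the progress of SFL from both sides.

**Lemma 1.** *For convex losses with a common minimizer and all models $u,w$,*
$$\operatorname{dist}(T_lw)^2+J_l(T_lw)\le\operatorname{dist}(w)^2, \tag{3}$$
$$\|T_lu-w\|^2\le\|u-w\|^2+J_l(w). \tag{4}$$

*Proof:* Given in Appendix A.

The *halving time* $h_l(r)$ is the least $M$ such that $\operatorname{dist}(T_l^Mw)\le r/2$ whenever $\operatorname{dist}(w)\le r$.

**Theorem 1.** *Suppose that the $f_i$ are convex with a common minimizer and that gradients are exact. Then, for all cuts $k<l$ and all $r>0$,*
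$$h_k(2r)\le12\,h_l(r).$$

*Proof:* Given in Appendix A.

For quadratic losses, we can drop the common minimizer and find the best constant. Here $T_l$ is affine, with linear part $\mathrm{Id}-A_l$, where $A_l$ is symmetric and $0\preceq A_l\preceq\mathrm{Id}$. Let $\lambda_l$ be the smallest eigenvalue of $A_l$, which we call the *spectral gap*.

If $f$ is strongly convex, then $\lambda_l>0$, and $1-\lambda_l$ is the worst-case contraction per aggregation toward the limit of cut $l$. The same holds for the mean model under stochastic gradients.

**Theorem 2.** *Let*
$$\kappa=\max_{\tau>0}\frac{(1-e^{-\tau})(1+\tau)}{\tau}=1.2984\ldots$$
*For all convex quadratic losses, all $I$ and all cuts $k<l$,*
$$A_l\preceq\kappa A_k,\qquad\text{and hence}\qquad\lambda_l\le\kappa\lambda_k. \tag{5}$$
*No smaller constant is valid for all $I$ in either inequality, even with two devices, three scalar layers, proper cuts and strongly convex $f$.*

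*Proof:* Given in Appendix B.

**Remark:** The comparison is one-sided. In the other direction, $\lambda_k\le I\lambda_l$, and the factor $I$ cannot be improved (Appendix B).

**Insights:** Server-side synchronization can slow convergence, even though it costs no communication. On quadratics, however, it lengthens the relaxation time $1/\lambda$ by less than 30%, while it can shorten it by a factor approaching $I$. Neither effect is visible in the transient term of (1), which does not depend on the cut.

## V. Impact of MS on Converged Accuracy

Without a common minimizer, different cuts generally converge to different models. Fix $G_1,\dots,G_L>0$. We call a problem *regular* if:

- the $f_i$ are convex, and twice continuously differentiable near a minimizer $w^*$ of $f$;
- $\nabla^2f(w^*)\succ0$;
- $\frac1N\sum_i\|\nabla_jf_i(w^*)\|^2\le G_j^2$ for every layer $j$.

The last condition follows from Assumption 2. Let $\Pi_l$ keep the first $l$ layers of a vector and set the others to zero. Define the *drift coefficients* $D_l$ by
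$$b_l=\frac1N\sum_{i=1}^N\nabla^2f_i(w^*)\,\Pi_l\nabla f_i(w^*),\qquad D_l=\frac4{\beta^2}\|b_l\|^2. \tag{6}$$
In particular, $D_0=0$. Also let $g_l=(G_1,\dots,G_l,0,\dots,0)^\top\in\mathbb R^L$.

**Theorem 3.** *Consider a regular problem with exact gradients and a fixed $I\ge2$. For all sufficiently small $\gamma$, the aggregated models of cut $l$ converge from every starting point to one model $w_l(\gamma)$. As $\gamma\to0$,*
$$\|\nabla f(w_l(\gamma))\|^2=\frac{\beta^2\gamma^2(I-1)^2}{16}\big(D_l+o(1)\big). \tag{7}$$
*Moreover, there is a symmetric $L\times L$ matrix $K$ such that*
$$0\preceq K\preceq\mathrm{Id},\qquad D_l=g_l^\top Kg_l\quad\text{for all }l. \tag{8}$$
*Conversely, for every even $N$, every sequence of the form (8) is attained by a regular quadratic problem with suitable layer dimensions.*

*Proof:* Given in Appendix C.

The increasing sequence $\sum_{j\le l}G_j^2$ in (1) corresponds to the single choice $K=\mathrm{Id}$. Other choices behave very differently.

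**Corollary 1.** *Every regular problem satisfies*
$$\big|\sqrt{D_l}-\sqrt{D_k}\big|^2\le\sum_{j=k+1}^lG_j^2\qquad(k<l).$$
*For even $N$ and every $\mathcal S\subseteq\{1,\dots,L\}$, some regular problem has $D_l=0$ for $l\in\mathcal S$ and $D_l>0$ for all other $l\ge1$.*

*Proof:* The first claim is the triangle inequality for the vectors $K^{1/2}g_l$. For the second, let $K$ project onto the orthogonal complement of $\{g_l:l\in\mathcal S\}$, and note that $g_1,\dots,g_L$ are linearly independent. ∎

To measure the failure of monotonicity, we add up the gains from moving the cut one layer deeper:
$$\mathcal V=\sum_{l=1}^L\max\{D_{l-1}-D_l,\,0\}.$$
If shallower cuts were always at least as accurate, $\mathcal V$ would be zero. The natural unit is $\Gamma=\sum_jG_j^2$, the largest value that any $D_l$ can take.

**Theorem 4.** *There is an absolute constant $C$ such that every regular problem satisfies*
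$$\mathcal V\le\Big(\frac{\ln L}{2\pi}+C\Big)\Gamma .$$
*If $G_1=\dots=G_L$ and $N$ is even, some regular quadratic problem satisfies $\mathcal V\ge\big(\frac{\ln L}{2\pi}-C\big)\Gamma$.*

*Proof:* Given in Appendix D.

**Insights:** Each client-side layer adds a vector to $b_l$, and these vectors can cancel. Moving a layer to the server removes its vector and may undo a cancellation. The norm bounds $G_j$ contain no information about this effect. By (6), it can be computed from $L$ Hessian-vector products per device at $w^*$.

## VI. A Lower Bound for Joint MS and MA

### A. Problem Formulation

We now leave the small-$\gamma$ limit and return to the accuracy constraint of [1]:
$$\frac1R\sum_{t=0}^{R-1}\mathbb E\|\nabla f(w^t)\|^2\le\varepsilon. \tag{9}$$
A run fixes a cut $l$, a learning rate $\gamma\le1/\beta$ and a number of rounds $R$. It aggregates after round $R$. Its other aggregation times may depend arbitrarily on the problem and on the past.

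Let $M_l(\varepsilon)$ be the least $M$ such that some run with cut $l$ satisfies (9) and never uses more than $M$ aggregations. When all $G_j$ equal $G$, tuning (1) gives, for small $\varepsilon$ and $l\ge1$,
$$M_l(\varepsilon)=O\big(\beta\vartheta G\sqrt l\,\varepsilon^{-3/2}\big). \tag{10}$$

### B. The Separation

**Theorem 5.** *Let $c=2^{-16}$ and let $N$ be even. Let $\beta,\vartheta,G>0$, $0<\sigma\le G/4$ and $0<\varepsilon\le c\min\{G^2,\beta\vartheta\}$. Let $\mathcal S\subseteq\{0,\dots,L\}$ contain $0$ and $L$, and put $d(l)=\min_{k\in\mathcal S}|l-k|$.*

*There is a convex problem with initial gap $\vartheta$ that satisfies Assumptions 1 and 2 with $G_j=G$ for all $j$, $\sigma_L=\sigma$ and $\sigma_j=0$ for $j<L$, and has the following properties.*

1. *If $l\in\mathcal S$, then $M_l(\varepsilon)=1$. This is achieved with a number of rounds within a constant factor of the minimum over all cuts and runs.*
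2. *If $l\notin\mathcal S$, then*
$$M_l(\varepsilon)\ge c\,\frac{\beta\vartheta}{\varepsilon}\min\Big\{G\sqrt{\frac{d(l)}{\varepsilon}},\ \frac{\sigma^2}{N\varepsilon}\Big\}. \tag{11}$$

*Proof:* Given in Appendix E.

For $\mathcal S=\{0,L\}$, $1\le l\le L/2$ and sufficiently small $\varepsilon$, (11) matches (10) up to an absolute constant. On that same problem, FedAvg needs one aggregation. Synchronizing the server-side layers therefore turns the best possible case into the worst one allowed by (1).

**Corollary 2.** *Let $L\ge3$, and fix the parameters of Theorem 5 other than $\varepsilon$ and $\mathcal S$. Consider a rule, possibly randomized, that selects a fixed proper cut from $\beta,\vartheta,(\sigma_j),(G_j),\varepsilon$ and the network resources. For each small $\varepsilon$, there is a convex problem on which one proper cut needs a single aggregation, while the selected cut needs $\Omega(\varepsilon^{-3/2})$ with probability at least $1-\frac1{L-1}$.*

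*Proof:* The inputs of the rule do not depend on $\mathcal S$. Take $\mathcal S=\{0,k,L\}$, where $k$ is the proper cut that the rule selects least often. ∎

**Remark:** The proof of (1) in [1] bounds the server-side part of the gradient error by zero. In our example, the whole drift error lies on the server side, so that step does not hold. The bound (1) is unaffected, because applying smoothness to the full gradient gives the same total.

## VII. Conclusions

We compared the cut layers of SFL on individual convex problems. A shallower cut loses at most a constant factor in speed when the losses are quadratic, and also, in terms of halving times at adjacent scales with exact gradients, when they share a minimizer. No such guarantee holds for accuracy. The number of aggregations needed to meet (9) can rise from one to the worst-case order of (1), and the constants in (1) cannot predict which cuts are affected.

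The negative results also apply to the non-convex class of [1], which contains the examples of Theorem 5. Our positive results rely on convexity. It remains to find the best constant in Theorem 1, to extend that theorem to stochastic gradients, and to treat cuts that change during training.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Let $Z\in V_l$, and write $q=P_l\nabla\mathcal F(W_t)$ in (2). Smoothness and convexity on $V_l$ give
$$\mathcal F(W_{t+1})\le\mathcal F(W_t)-\frac\gamma2\|q\|^2\le\mathcal F(Z)+\langle q,W_t-Z\rangle-\frac\gamma2\|q\|^2 .$$
The last two terms equal $(\|W_t-Z\|^2-\|W_{t+1}-Z\|^2)/(2\gamma)$. Since $\mathcal F(W_t)$ is nonincreasing, summing over the period yields
$$\|W_I-Z\|^2+2\gamma I\,\mathcal F(W_I)\le\|W_0-Z\|^2+2\gamma I\,\mathcal F(Z). \tag{12}$$

For (3), take $W_0=w$ and let $Z\in V_0$ be the minimizer nearest to $w$. Then $\mathcal F(Z)=0$, and
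$$\|W_I-Z\|^2=\|T_lw-Z\|^2+\|W_I-T_lw\|^2 .$$
Since $W_I$ is feasible in the definition of $J_l(T_lw)$, (3) follows.

For (4), take $W_0=u$ and any $Z\in V_l$ with $P_0Z=w$. We have $\|T_lu-w\|\le\|W_I-Z\|$ and $\mathcal F(W_I)\ge0$. Also $\|u-Z\|^2=\|u-w\|^2+\|Z-w\|^2$. Substituting into (12) and minimizing over $Z$ gives (4). ∎

*Theorem 1.* Let $h=h_l(r)$. The claim is trivial if $h=\infty$ or if every model is a minimizer, so assume $1\le h<\infty$.

If $\operatorname{dist}(w)=r$, then $\|T_l^hw-w\|\ge r/2$. Iterating (4) from $u=w$ gives $\|T_l^hw-w\|^2\le hJ_l(w)$. Therefore
$$J_k(w)\ge J_l(w)\ge\frac{r^2}{4h}. \tag{13}$$
If $\operatorname{dist}(w)>r$, the segment from $w$ to its nearest minimizer contains a point at distance $r$. Since $J_l$ is convex and vanishes at that minimizer, (13) holds for this $w$ as well.

Now run cut $k$ from distance at most $2r$. By (3), the distance never increases. If it still exceeds $r$ after $M$ aggregations, then each of them reduced its square by at least $r^2/(4h)$. Thus $Mr^2/(4h)<3r^2$, that is, $M<12h$. ∎

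### B. Proof of Theorem 2

*Upper bound.* Let $H$ be the Hessian of $\mathcal F$, and let $X_l=\gamma P_lHP_l$ act on $V_l$. Its spectrum lies in $[0,1]$. By (2),
$$A_l=P_0\,\varphi(X_l)\big|_{V_0},\qquad\varphi(x)=1-(1-x)^I.$$
For $I=1$, all $A_l$ coincide, so let $I\ge2$. Put
$$\psi(x)=\frac{Ix}{1+(I-1)x}=\frac I{I-1}\Big(1-\frac1{1+(I-1)x}\Big).$$

For $0\le x<1$, set $\tau=Ix/(1-x)$. Then $\psi(x)=\tau/(1+\tau)$, and $(1-x)^I=(1+\tau/I)^{-I}$ lies between $e^{-\tau}$ and $1/(1+\tau)$. Hence $\psi\le\varphi\le\kappa\psi$, and by continuity this holds on $[0,1]$.

For $w\in V_0$,
$$\big\langle w,(\mathrm{Id}+(I-1)X_l)^{-1}w\big\rangle=\max_{Z\in V_l}\big\{2\langle w,Z\rangle-\|Z\|^2-(I-1)\gamma\langle Z,HZ\rangle\big\}.$$
The right side is nondecreasing in $l$, so $\langle w,\psi(X_l)w\rangle$ is nonincreasing in $l$. Consequently,
$$\langle w,A_lw\rangle\le\kappa\langle w,\psi(X_l)w\rangle\le\kappa\langle w,\psi(X_k)w\rangle\le\kappa\langle w,A_kw\rangle .$$

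*Sharpness.* Let $\tau$ attain the maximum defining $\kappa$, and put $\theta=\tau/(1+\tau)$. Take two devices with signs $s_i=\pm1$ and scalar layers $x_1,x_2,x_3$. For $\delta,\rho,\Lambda>0$, let
$$f_i=\frac\tau2(x_1+s_i\delta x_3)^2+\frac\Lambda2(x_1-\rho x_2+s_i\theta\delta x_3)^2 .$$
Equivalently, $f_i=\frac12q^\top Qq$, where $q=(x_1,x_2)^\top+s_i\delta x_3a$ and
$$Q=\begin{pmatrix}\tau+\Lambda&-\Lambda\rho\\-\Lambda\rho&\Lambda\rho^2\end{pmatrix}\succ0,\qquad a=\begin{pmatrix}1\\(1-\theta)/\rho\end{pmatrix}.$$
The Hessian of $f$ is $Q\oplus\delta^2a^\top Qa$, so $f$ is strongly convex.

The space $V_2$ is the orthogonal sum of the tuples $(p_1,p_2,0)_i$ and the tuples $(s_ip_1,s_ip_2,p_3)_i$. The function $\mathcal F$ has no cross term between these two parts. Its Hessian is $Q$ on the first part, and $B_2^\top QB_2$ on the second, where $B_2=[\mathrm{Id},\ \delta a]$.

For $V_1$, the second part has $p_2=0$, so $B_2$ is replaced by $B_1=[e_1,\ \delta a]$. It follows that, for $l=1,2$,
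$$A_l=\varphi(\gamma Q)\oplus\alpha_l,$$
where $\alpha_l$ is the last diagonal entry of $\varphi(\gamma B_l^\top QB_l)$.

Set $\gamma=1/I$ and let $I\to\infty$, so that eventually $\gamma\le1/\beta$. Write $\Phi(x)=1-e^{-x}$, and let $\chi(x)=\Phi(x)/x$, an entire function. Expanding in power series gives
$$\varphi(\gamma Q)\to\Phi(Q),\qquad\alpha_l\to\delta^2\,a^\top Q\,\chi(B_lB_l^\top Q)\,a .$$

Next let $\delta\to0$. Since $\Phi(Q)\succ0$ does not depend on $\delta$, the scalar block eventually determines $\lambda_l$. Also $B_2B_2^\top\to\mathrm{Id}$ and $B_1B_1^\top\to E:=e_1e_1^\top$. From $(EQ)^n=Q_{11}^{n-1}EQ$, we obtain
$$\chi(EQ)=\mathrm{Id}+\frac{\chi(Q_{11})-1}{Q_{11}}EQ .$$
Using $a^\top Qa=\tau+\Lambda\theta^2$ and $(Qa)_1=\tau+\Lambda\theta$, we find
$$\frac{\lambda_2}{\delta^2}\to a^\top\Phi(Q)a,\qquad\frac{\lambda_1}{\delta^2}\to\frac{\tau\Lambda(1-\theta)^2}{\tau+\Lambda}+\Phi(\tau+\Lambda)\Big(\frac{\tau+\Lambda\theta}{\tau+\Lambda}\Big)^2 .$$

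Now let $\rho\to\infty$. Then $a\to e_1$ and $Q^{-1}\to\operatorname{diag}(1/\tau,0)$. Since $x\mapsto\Phi(1/x)$ extends continuously to $[0,\infty)$, the first limit tends to $1-e^{-\tau}$. The second does not depend on $\rho$, and as $\Lambda\to\infty$ it tends to
$$\tau(1-\theta)^2+\theta^2=\frac{\tau}{1+\tau}.$$
Hence $\lambda_2/\lambda_1$ comes arbitrarily close to $\kappa$. ∎

*The reverse comparison.* Since $x\le\varphi(x)\le Ix$ on $[0,1]$, every cut satisfies $\gamma\nabla^2f\preceq A_l\preceq I\gamma\nabla^2f$. Thus $\lambda_k\le I\lambda_l$. For sharpness, take $\gamma=1/\beta$ and
$$f_i=\frac\beta2x_1^2+\frac{\beta(x_2+s_i\delta x_3)^2}{2(1+\delta^2)}.$$
Each $\gamma\nabla^2f_i$ is an orthogonal projection, so $A_3=\gamma\nabla^2f$. Cut 1 is centralized gradient descent, so $A_1=\varphi(\gamma\nabla^2f)$. Therefore $\lambda_1/\lambda_3\to I$ as $\delta\to0$.

### C. Proof of Theorem 3

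*The limit model.* With $W_t$ as in (2), define
$$\Psi(w,\gamma)=\frac1I\sum_{t=0}^{I-1}P_0\nabla\mathcal F(W_t),$$
so that $T_lw=w-\gamma I\,\Psi(w,\gamma)$. The map $\Psi$ is continuously differentiable near $(w^*,0)$, and $\Psi(w,0)=\nabla f(w)$.

Write $q=\nabla\mathcal F(w^*)$ and $H=\nabla^2\mathcal F(w^*)$. Since $P_0q=0$, the tuple $P_lq$ consists of the first $l$ layers of $q$. At $(w^*,0)$ we have $\partial_\gamma W_t=-tP_lq$, so
$$\partial_\gamma\Psi(w^*,0)=-\frac{I-1}2P_0HP_lq=-\frac{I-1}2b_l .$$
The implicit function theorem gives a differentiable curve $w_l(\gamma)$ with $w_l(0)=w^*$ and $\Psi(w_l(\gamma),\gamma)=0$. Differentiating this identity yields
$$\nabla f(w_l(\gamma))=\frac{\gamma(I-1)}2b_l+o(\gamma),$$
which is (7).

For convergence, note that $T_l$ is nonexpansive, being a composition of convex gradient steps and a projection. For small $\gamma>0$, it is a strict contraction on a ball around $w_l(\gamma)$, because $\partial_w\Psi$ is close to $\nabla^2f(w^*)\succ0$ there. Let $r$ be the radius of this ball. Splitting the segment from $w_l(\gamma)$ to $w$ at the boundary of the ball gives, for some $\nu>0$,
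$$\|T_lw-w_l(\gamma)\|\le\|w-w_l(\gamma)\|-\nu\min\{r,\|w-w_l(\gamma)\|\}.$$
Hence the aggregated models converge from every starting point.

*Necessity of (8).* Let $q_j$ be the part of $q$ in layer $j$. These tuples are mutually orthogonal, and they satisfy $P_0q_j=0$ and $\|q_j\|\le G_j$. For $x\in\mathbb R^L$, define
$$Bx=\frac2\beta P_0\Big(H-\frac\beta2\mathrm{Id}\Big)\sum_{j=1}^Lx_j\frac{q_j}{G_j}.$$
Since $0\preceq H\preceq\beta\,\mathrm{Id}$, we have $\|B\|\le1$. Moreover, $Bg_l=\frac2\beta b_l$. Thus $K=B^\top B$ satisfies (8).

*Sufficiency.* Give half of the devices the sign $s_i=1$ and the others $s_i=-1$. Layer $j$ holds a scalar $x_j$, and layer $L$ also holds a vector $y\in\mathbb R^L$. Let
$$f_i=\frac\beta4\big(\|x\|^2+\|y\|^2\big)+s_i\Big(\frac\beta2\,y^\top K^{1/2}x+g_L^\top x\Big).$$
Each Hessian has spectrum in $[0,\beta]$. The global loss is strongly convex with minimizer $0$, and $\|\nabla_jf_i(0)\|=G_j$. So the problem is regular. Its vector $b_l$ has $x$-component $0$ and $y$-component $\frac\beta2K^{1/2}g_l$. Hence $D_l=g_l^\top Kg_l$. ∎

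### D. Proof of Theorem 4

Let $\mathcal T=\sum_{l=1}^L|D_l-D_{l-1}|$. Then $\mathcal V=(\mathcal T-D_L)/2$, and $0\le D_L\le\Gamma$.

For signs $s\in\{\pm1\}^L$, define the symmetric matrix $Y$ by $Y_{jk}=s_{\max(j,k)}G_jG_k$. By (8),
$$\sum_ls_l(D_l-D_{l-1})=\operatorname{tr}(KY).$$
The maximum over $0\preceq K\preceq\mathrm{Id}$ is the sum of the positive eigenvalues of $Y$. This sum equals $(\|Y\|_*+\operatorname{tr}Y)/2$, where $\|\cdot\|_*$ is the nuclear norm and $|\operatorname{tr}Y|\le\Gamma$. Therefore
$$\max_K\mathcal V=\tfrac14\max_s\|Y\|_*+O(\Gamma). \tag{14}$$
By Theorem 3, it remains to estimate the right side.

*Upper bound.* Let $\Delta_{jk}=G_jG_k\mathbb 1_{\{j\ge k\}}$ and $S=\operatorname{diag}(s)$. Then
$$Y=S\Delta+\Delta^\top S-S\operatorname{diag}(G_j^2),$$
so $\|Y\|_*\le2\|\Delta\|_*+\Gamma$.

Let $\omega_1,\dots,\omega_L$ be the roots of $\omega^L=-1$. They satisfy $(1-\omega_m^{-1})^{-1}=\frac12\sum_{r=0}^{L-1}\omega_m^{-r}$. For $-2L<n<L$, the mean of $\omega_m^n$ over $m$ is $1$ if $n=0$, is $-1$ if $n=-L$, and is $0$ otherwise. Hence
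$$\mathbb 1_{\{n\ge0\}}=\frac12+\frac1L\sum_{m=1}^L\frac{\omega_m^n}{1-\omega_m^{-1}}\qquad(|n|<L).$$
Taking $n=j-k$ writes $\Delta$ as a linear combination of rank-one matrices, each of nuclear norm $\Gamma$. Thus
$$\frac{\|\Delta\|_*}{\Gamma}\le\frac12+\frac1{2L}\sum_{m=1}^L\frac1{\sin\frac{(2m-1)\pi}{2L}}=\frac{\ln L}\pi+O(1).$$
The last step uses that $\frac1{\sin x}-\frac1x-\frac1{\pi-x}$ is bounded on $(0,\pi)$. With (14), this proves the upper bound.

*Lower bound.* Let all $G_j$ be equal and take $s_l=(-1)^l$. We may assume $L\ge3$. Then $Y=\frac\Gamma LY_0$, with
$$Y_0=\sum_{l=1}^L(s_l-s_{l+1})u_lu_l^\top,$$
where $u_l=e_1+\dots+e_l$ and $s_{L+1}=0$. With $e_{L+1}=0$, the vectors $e_l-e_{l+1}$ form the basis dual to $(u_l)$. Therefore
$$Y_0^{-1}=\sum_{l=1}^L\frac{(e_l-e_{l+1})(e_l-e_{l+1})^\top}{s_l-s_{l+1}} .$$

This matrix is tridiagonal. Its off-diagonal entries are $\pm\frac12$, and its diagonal vanishes except at the two ends. After conjugation by a diagonal sign matrix, it differs by a matrix of rank two from half the adjacency matrix of a path. The latter has eigenvalues $\cos\frac{\pi m}{L+1}$, $1\le m\le L$, whose $n$-th smallest modulus is at most $\frac{\pi n}{2(L+1)}$.

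By Weyl's inequality, for $n\le L-2$ the $n$-th smallest singular value of $Y_0^{-1}$ is at most $\frac{\pi(n+2)}{2(L+1)}$. Hence
$$\|Y\|_*\ge\frac\Gamma L\sum_{n=1}^{L-2}\frac{2(L+1)}{\pi(n+2)}\ge\Big(\frac2\pi\ln L-O(1)\Big)\Gamma .$$
With (14), this proves the lower bound. ∎

### E. Proof of Theorem 5

We use a standard truncation to enforce Assumption 2 globally.

**Lemma 2.** *Let $\ell$ be convex and $\beta$-smooth with a minimizer, and let $r>0$. There is a convex $\beta$-smooth function whose gradient has norm at most $r$ everywhere, and whose value and gradient agree with those of $\ell$ wherever $\|\nabla\ell\|\le r$.*

*Proof:* Take $\max_{\|p\|\le r}\{\langle p,w\rangle-\ell^*(p)\}$. The conjugate $\ell^*$ is $1/\beta$-strongly convex. So this function is convex and $\beta$-smooth, and its gradient is the maximizer. Without the constraint, the maximizer is $\nabla\ell(w)$. ∎

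We call this operation *truncation at level $r$*.

*Step 1: Construction.* Give half of the devices the sign $s_i=1$ and the others $s_i=-1$. Let $g=G/6$ and $\mu=4\varepsilon/\vartheta$. The loss is a sum of the following terms, which use disjoint variables.

- **Triples.** For consecutive elements $a<b$ of $\mathcal S$ and each integer $1\le j\le(b-a)/2$, place a scalar $p$ in layer $a+j$ and scalars $q,y$ in layer $b+1-j$. They start at $0$. Their loss, truncated at level $3g$, is
$$\frac\beta4(p^2+q^2+y^2)-s_i\Big(\frac\beta4\,y(p-q)+g(p+q)\Big). \tag{15}$$
- **A slow variable.** Layer $L$ holds a scalar $z$ that starts at $\sqrt{2\vartheta/\mu}$. Its loss is $\mu z^2/2$, truncated at level $\sqrt{8\varepsilon}$.
- **A noisy variable.** Layer $L$ holds a scalar $v$ that starts at $0$. Its loss is the truncation of $\beta v^2/2$ at level $\sigma$, minus $\xi_iv$, where $\xi_i$ is uniform on $\{\pm\sigma\}$.

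Any empty layer receives a variable on which the loss does not depend.

The Hessian of (15) has eigenvalues $\beta/2$ and $\beta/2\pm\sqrt2\beta/4$, and $\mu\le\beta$. So each $f_i$ is convex and $\beta$-smooth. Each layer meets at most one triple, so its squared stochastic gradient is at most $9g^2+8\varepsilon+4\sigma^2\le G^2$. The only noise is that of $v$, with variance $\sigma^2$. All variables other than $z$ start at a minimizer of their term of $f$, so the initial gap is $\vartheta$.

Cut $l$ *splits* a triple if it leaves $p$ on the devices and puts $q,y$ on the server. This happens exactly when $j\le\min\{l-a,b-l\}$. Thus cut $l$ splits exactly $d(l)$ triples.

*Step 2: Dynamics of a triple.* Let $\eta=\gamma\beta/2\le1/2$. The gradient of (15) is
$$\Big(\tfrac\beta2p-s_i(\tfrac\beta4y+g),\quad\tfrac\beta2q+s_i(\tfrac\beta4y-g),\quad\tfrac\beta2y-s_i\tfrac\beta4(p-q)\Big).$$

If the triple lies entirely on the server, it stays at $0$. If it lies entirely on the devices, then device $i$ has $p=q=s_iu$ and $y=0$, for some $0\le u\le2g/\beta$ common to all devices. In both cases, the average is $0$ and the triple contributes nothing to $\nabla f(w^t)$.

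If the triple is split, then $q=0$, and device $i$ has $p=s_iu_t$, where
$$u_{t+1}=(1-\eta)u_t+\frac\eta2y_t+\frac{2\eta g}\beta,\qquad y_{t+1}=(1-\eta)y_t+\frac\eta2u_t. \tag{16}$$
An aggregation resets $u_{t+1}$ to $0$. By induction, $0\le u_t\le4g/\beta$ and $0\le y_t\le2g/\beta$. The average is $(0,0,y_t)$, which contributes $(\beta y_t/2)^2$ to $\|\nabla f(w^t)\|^2$.

In every case, the three gradient components are bounded in absolute value by $3g/2$, $g$ and $g$. This holds both at the device models and at their average. Hence truncation does not affect these calculations.

*Step 3: Dynamics of $z$ and $v$.* The variable $z$ decreases toward $0$, and every copy of $v$ stays in $[-\sigma/\beta,\sigma/\beta]$. So their truncations are inactive too. For every cut and schedule, their contributions to $\mathbb E\|\nabla f(w^t)\|^2$ are
$$8\varepsilon(1-\gamma\mu)^{2t}\qquad\text{and}\qquad\frac{\beta\gamma\sigma^2}N\cdot\frac{1-(1-\beta\gamma)^{2t}}{2-\beta\gamma}. \tag{17}$$

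Suppose that (9) holds. If $\gamma\mu R\le1/2$, the first expression would be at least $2\varepsilon$ for all $t<R$. Hence
$$\gamma R>\frac\vartheta{8\varepsilon},\qquad\text{and so}\qquad R\ge\beta\gamma R>2^{13}. \tag{18}$$
For $t\ge R/8$, the second expression in (17) is at least $0.4\,\beta\gamma\sigma^2/N$. At least three quarters of the indices satisfy this condition, so (9) forces $\gamma\le4N\varepsilon/(\beta\sigma^2)$. Combining the two bounds,
$$R\ge\max\Big\{\frac{\beta\vartheta}{8\varepsilon},\ \frac{\beta\vartheta\sigma^2}{32N\varepsilon^2}\Big\}. \tag{19}$$

*Step 4: Cuts in $\mathcal S$.* No triple is split. By (17), the left side of (9) is at most $2\vartheta/(\gamma R)+\beta\gamma\sigma^2/N$, whatever the schedule. Take
$$\gamma=\min\Big\{\frac1\beta,\frac{N\varepsilon}{2\beta\sigma^2}\Big\},\qquad I=R=\Big\lceil\frac{4\vartheta}{\gamma\varepsilon}\Big\rceil .$$
This run satisfies (9) with one aggregation, and its number of rounds matches (19) up to a constant.

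*Step 5: Cuts outside $\mathcal S$.* Consider a run that satisfies (9) with at most $M$ aggregations. If $M>R/8$, then (19) gives (11). Otherwise, put $n=R/(8M)\ge1$. The following estimates hold on every sample path.

Let $a_t$ be the number of rounds completed at time $t$ since the latest aggregation or the start. Since $y_t\ge0$, (16) gives
$$u_t\ge\frac{2g}\beta\big(1-(1-\eta)^{a_t}\big)\ge\frac g\beta\min\{\eta a_t,1\}.$$
At most $M\lceil n\rceil\le R/4$ indices $t<R$ have $a_t<n$. So at least $R/4$ indices $t<R/2$ have $a_t\ge n$.

Solving the recursion for $y_t$ and using (18),
$$\sum_{t=0}^{R-1}y_t=\frac12\sum_{t=0}^{R-1}u_t\big(1-(1-\eta)^{R-1-t}\big)\ge\frac14\sum_{t<R/2}u_t\ge\frac{Rg}{16\beta}\min\{\eta n,1\}.$$
Apply the Cauchy–Schwarz inequality and add up the $d(l)$ split triples. With $g=G/6$, constraint (9) implies
$$\varepsilon\ge d(l)\Big(\frac G{192}\Big)^2\min\{\eta n,1\}^2 .$$
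Since $d(l)\ge1$ and $\varepsilon<(G/192)^2$, the minimum must equal $\eta n$. By (18),
$$\eta n=\frac{\beta\gamma R}{16M}\ge\frac{\beta\vartheta}{128\,\varepsilon M}.$$
Therefore
$$M\ge\frac{\beta\vartheta G\sqrt{d(l)}}{128\cdot192\,\varepsilon^{3/2}},$$
which implies (11). ∎
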